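# The pole problem in low rank differentiation on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low rank methods on the sphere differentiate with a sum of $R$ tensor products of one-dimensional operators. We determine how stable such a scheme can be in $L^2$ on double Fourier series of degree $n$. If the scheme computes the tangential $x$-derivative exactly on spherical polynomials of degree $n$, then its least possible norm has order $n^{1+1/(R-1)}$, uniformly in $R\ge2$. For the Laplacian it is the square of this. Thus the two-term formula of Townsend, Wilber, and Wright is optimal for its length, and order $\log n$ terms are necessary and sufficient to reach the Bernstein bound $O(n)$. If a small fixed relative error in operator norm is allowed, the number of terms needed has order $\log\log n$. We also find, up to absolute factors and for $2K\le r\le n/64$, the best constant in the inequality $\sigma_{r+1}(\mathcal Lf)\le\Gamma\sigma_{K+1}(f)$, where $f$ is a spherical polynomial of degree $n$ and $\mathcal L$ is either operator. This gives a worst-case lower bound for every algorithm with low rank output, linear or not.

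**Key words.** low rank approximation, double Fourier sphere method, pole problem, Bernstein inequality, matrix completion

**AMS subject classifications.** 65D25, 41A17, 65F55

## 1. Introduction

Longitude and latitude turn the sphere into a rectangle, on which a function can often be compressed to a short sum of products $c(\theta)r(\lambda)$. Townsend, Wilber, and Wright [17] built the spherefun software on this idea, combining the double Fourier sphere (DFS) method with a form of Gaussian elimination that keeps approximants continuous at the poles. One advantage that they claim is stable differentiation. Their formula has two tensor product terms, so it at most doubles the rank, and its division by $\sin\theta$ remains bounded.

They do not estimate how much the formula magnifies errors. On spherical polynomials of degree $n$, a first derivative has norm $O(n)$. However, the error made in compressing such a polynomial is a more general double Fourier series, and on these the formula has norm of order $n^2$. This is a form of the classical *pole problem*.

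In this paper we find how far any formula made from one-dimensional operations can reduce the loss. Let $\mathcal L$ be the tangential $x$- or $y$-derivative, with $p=1$, or the Laplacian, with $p=2$. All estimates are worst-case ones, based on the $L^2$ inner product of the sphere. We prove three results.

1. Among schemes with $R\ge2$ tensor product terms that are exact on spherical polynomials of degree $n$, the least norm has order $n^{p+p/(R-1)}$ (Theorem 4.1). For a first derivative, no two-term scheme beats $n^2$, while three terms give $n^{3/2}$.
2. For fixed $R$, the exponent is unchanged if the operator error on those polynomials is only $o(n^p)$. If an error $\delta n^p$ is allowed, with $\delta$ small and fixed, then norm $O(n^p)$ takes order $\log\log n$ terms, compared with order $\log n$ for exact schemes (Theorem 4.3).
3. Nonlinear algorithms face the same obstruction. For $2K\le r\le n/64$, we determine how large the $(r+1)$st singular value of $\mathcal Lf$ can be relative to the $(K+1)$st singular value of a spherical polynomial $f$ of degree $n$ (Theorem 5.2).

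Several lines of earlier work bear on these questions:

- **The pole problem.** The stiffness of particular longitude-latitude discretizations has long been known. See Orszag [14] and Boyd [4, Chap. 18], and see [12] for time-stepping with the DFS method in coefficient space.
- **Polar filters.** The usual remedies remove high longitudinal frequencies near the poles [5], thin the grid there [8], or project onto spherical harmonics [9]. They are designed for data on a grid, where the number of tensor product terms is not a concern. Our exact schemes are a coarse version of the projection, with frequencies grouped into bands.
- **Separated representations.** The number of terms in a scheme is its Kronecker rank, or separation rank [3]. On flat product domains a partial derivative has one term, and the Sobolev error of a truncated singular value decomposition is studied in [1].
- **Convergence theory.** Mildenberger and Quellmalz [11] analyze DFS series, and Gilles [6] gives convergence rates for Gaussian elimination on functions. These results concern the approximation of the function itself.

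We know of no earlier lower bound that applies to all differentiation schemes with a given number of terms. Our main step is to reduce the problem, in both directions, to the low rank completion of a triangular matrix with about $\log_2n$ rows.

Section 2 sets up the problem and Section 3 proves the reduction. Section 4 treats the completion problem, and Section 5 proves the inequality for singular values.

## 2. Band-limited functions and the double Fourier sphere method

Throughout, $n\ge16$ and scalars are complex. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide absolute constants.

### 2.1. Differentiation by one-dimensional operations

We identify a function on the sphere with its DFS extension
$$f(\lambda,\theta)=f(\cos\lambda\sin\theta,\ \sin\lambda\sin\theta,\ \cos\theta),\qquad(\lambda,\theta)\in[-\pi,\pi]^2.$$
Write $s=\sin\theta$ and $(u\otimes w)(\lambda,\theta)=u(\theta)w(\lambda)$, and set
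$$X=L^2\big([-\pi,\pi],\tfrac12|s|\,d\theta\big),\qquad Y=L^2\big([-\pi,\pi],\tfrac1{2\pi}d\lambda\big).$$
On DFS extensions, the norm of $X\otimes Y$ is a fixed multiple of the $L^2$ norm on the sphere. The rank and the singular values $\sigma_1(f)\ge\sigma_2(f)\ge\cdots$ refer to this tensor product. Thus $\sigma_{K+1}(f)$ is the minimum of $\sigma_1(f-g)$ over all $g$ of rank at most $K$.

Let $\mathcal T_n$ be the trigonometric polynomials of degree at most $n$. Let $\mathcal D_n$ consist of those $f\in\mathcal T_n\otimes\mathcal T_n$ that satisfy $f(\lambda+\pi,-\theta)=f(\lambda,\theta)$ and are constant on each of the lines $\theta=0$ and $\theta=\pi$. This is the BMC-I structure of [17].

The spherical polynomials of degree at most $n$ form the subspace $\Pi_n\subset\mathcal D_n$ of functions
$$f=\sum_{|m|\le n}f_m(\theta)e^{\mathrm im\lambda},\qquad f_m\in V_{|m|},\qquad V_m=\{s^mP(\cos\theta):\deg P\le n-m\}.$$
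Note that $V_{m+2}\subset V_m$. The elimination procedure of [17] maps $\Pi_n$ into $\mathcal D_n$, but need not preserve $\Pi_n$.

Both operators that we study act on $\Pi_n$ as
$$\mathcal L=A\otimes B+s^{-p}\otimes F.\tag{2.1}$$
For the tangential $x$-derivative, $p=1$ and
$$A=\cos\theta\,\partial_\theta,\qquad B=\cos\lambda,\qquad F=-\sin\lambda\,\partial_\lambda.$$
The $y$-derivative is equivalent to this one by a shift in $\lambda$.

For the Laplacian, $p=2$ and $B=I$. We put $Av=s^{-1}(sv')'$ for even $v$ and $Av=s^{-1}(sv')'-s^{-2}v$ for odd $v$. The operator $F$ multiplies $e^{\mathrm im\lambda}$ by $-m^2$ for even $m$ and by $1-m^2$ for odd $m$. Then (2.1) holds because $f_m$ has the parity of $m$.

In both cases $\|B\|\le1$ and $F$ annihilates the frequencies $|m|<p$. Moreover, $F$ is a Fourier multiplier bounded by $|m|^p$, followed by a contraction.

**Definition 2.1.** A *scheme of length $R$* is an operator $S=\sum_{i=1}^RA_i\otimes B_i$, where $A_i:\mathcal T_n\to X$ and $B_i:\mathcal T_n\to Y$ are arbitrary linear maps. It has *accuracy $\delta$* if
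$$\|Sf-\mathcal Lf\|\le\delta n^p\|f\|\qquad\text{for all }f\in\Pi_n,$$
and it is *exact* if $\delta=0$. Its *amplification* is
$$\kappa(S)=n^{-p}\sup_{0\ne f\in\mathcal D_n}\|Sf\|/\|f\|.$$
We write $\kappa(n,R,\delta)$ for the infimum of $\kappa(S)$ over schemes of length $R$ and accuracy $\delta$.

A scheme of length $R$ maps rank $K$ to rank at most $RK$. If $g\in\mathcal D_n$ approximates $f\in\Pi_n$, then
$$\|Sg-\mathcal Lf\|\le n^p\big(\kappa(S)\|f-g\|+\delta\|f\|\big).$$
Bounded amplification therefore means that compression errors are magnified no more than band-limited errors, up to a constant.

### 2.2. Division by $\sin\theta$

The space $V_m$ has an orthonormal basis of associated Legendre functions $\varphi_\ell^m$, $m\le\ell\le n$. We use the standard formulas [13, Chap. 14]
$$\cos\theta\,\varphi_\ell^m=a_{\ell+1}\varphi_{\ell+1}^m+a_\ell\varphi_{\ell-1}^m,\qquad a_\ell=\sqrt{\frac{\ell^2-m^2}{4\ell^2-1}},\tag{2.2}$$
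$$\varphi_\ell^m=\chi_{\ell,m}\,s^m(\cos^{\ell-m}\theta+\text{lower powers}),\qquad\chi_{\ell,m}=\frac{(2\ell)!}{2^\ell\ell!}\sqrt{\frac{2\ell+1}{2(\ell-m)!(\ell+m)!}}.\tag{2.3}$$
The spaces $W_m=V_m\oplus V_{m+1}=s^m\mathcal T_{n-m}$ decrease with $m$, from $W_0=\mathcal T_n$ to $W_{n+1}=\{0\}$. The next lemma says that division by $s$ on $W_m$ has size $n/m$.

**Lemma 2.2.**

(a) *We have $\|Av\|\lesssim n^p\|v\|$ on $\mathcal T_n$. If $v\in W_m$ and $1\le j\le\min(m,3)$, then $\|v/s^j\|\lesssim(n/m)^j\|v\|$.*

(b) *If $2\le m\le n/2$, then $V_m$ has a subspace $U_m$ of dimension $m$ on which $\|u/s^p\|\ge(n/(7m))^p\|u\|$.*

*Proof.* The eigenvalues of $-\Delta$ on $\Pi_n$ lie in $[0,n(n+1)]$. Applying this to $ve^{\mathrm im\lambda}$ gives
$$\|v'\|^2+m^2\|v/s\|^2\le n(n+1)\|v\|^2,\qquad v\in V_m,$$
where the second term is omitted for $m=0$. Even and odd functions are orthogonal in $X$, so this bounds $A$ when $p=1$. When $p=2$, the operator $A$ has eigenfunctions $\varphi_\ell^0$ and $\varphi_\ell^1$, with eigenvalues $-\ell(\ell+1)$. The displayed inequality also gives $\|v/s\|\le(n+1)\|v\|/m$ on $W_m$. Since $v/s\in W_{m-1}$, iteration proves (a).

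For (b), compress multiplication by $\cos\theta$ to the span of the $d=\lceil n/2\rceil$ functions $\varphi_\ell^m$ with $n/2<\ell\le n$. In this range, $0\le\frac12-a_\ell\le2m^2/n^2$. By (2.2), the compression is within $4m^2/n^2$ in norm of the tridiagonal matrix with zero diagonal and off-diagonal entries $\frac12$. That matrix has eigenvalues $\cos(j\pi/(d+1))$, $1\le j\le d$. Let $U_m$ be the span of its first $m$ eigenvectors. For a unit vector $u\in U_m$,
$$\|su\|^2\le2\langle(1-\cos\theta)u,u\rangle\le(4\pi^2+8)m^2/n^2\le(7m/n)^2.$$
Jensen's inequality gives $\|u/s^p\|\ge\|su\|^{-p}$. ∎

## 3. Differentiation as a matrix completion problem

Consider a function with longitudinal frequency $2^k$ that lives at distance $2^j/n$ from a pole. Informally, it can be band-limited only if $k\le j$, and the second term of (2.1) multiplies its size by $n^p2^{p(k-j)}$. A scheme must reproduce these factors for $k\le j$ and may change them for $k>j$.

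To make this precise, for a square matrix $G$ indexed from zero we define
$$\operatorname{err}(G)=\max_{k\le j}\big|G_{jk}-2^{p(k-j)}\big|,\qquad\|G\|_{\max}=\max_{j,k}|G_{jk}|.$$

### 3.1. From a matrix to a scheme

Put $M_j=p2^j$ and $J=\lfloor\log_2(n/p)\rfloor$. For $0\le j,k\le J$, let $P_j$ be the orthogonal projection of $X$ onto $W_{M_j}\ominus W_{M_{j+1}}$, and let $Q_k$ be the projection of $Y$ onto the frequencies $M_k\le|m|<M_{k+1}$. Set
$$T=\sum_{j=0}^JM_j^ps^{-p}P_j,\qquad T'=\sum_{k=0}^JM_k^{-p}FQ_k.$$
The description of $F$ gives $\|T'\|\le2^p$. The terms of $T$ also add without a logarithmic loss.

**Lemma 3.1.** *We have $\|T\|\lesssim n^p$.*

*Proof.* Let $v,x\in X$, $v_j=P_jv$, and $z_j=n|s|/M_j$. Then
$$n^{-p}|\langle Tv,x\rangle|\le\sum_j\langle z_j^{-p}|v_j|,|x|\rangle.$$
The term $j=0$ is $O(\|v\|\|x\|)$ by Lemma 2.2(a). For $j\ge1$ we have $M_j\ge p+1$, so that lemma gives $\|(1+z_j^{-p-1})v_j\|\lesssim\|v_j\|$. Since
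$$z^{-p}\le(1+z^{-p-1})\min(z,1/z)\qquad(z>0),$$
the $j$th term is at most a constant times $\|v_j\|\,\|x\min(z_j,1/z_j)\|$. The $z_j$ form a geometric sequence with ratio $1/2$, so $\sum_j\min(z_j,1/z_j)^2\le8/3$ pointwise. The Cauchy–Schwarz inequality in $j$ finishes the proof. ∎

**Proposition 3.2.** *Let $G=(G_{jk})_{0\le j,k\le J}$. Then*
$$S_G=A\otimes B+(T\otimes T')\sum_{j,k}G_{jk}\,P_j\otimes Q_k$$
*is a scheme of length $1+\operatorname{rank}G$ and accuracy $O(\operatorname{err}(G))$. For every $f\in\mathcal T_n\otimes\mathcal T_n$,*
$$\|S_Gf\|\lesssim n^p(1+\|G\|_{\max})\|f\|,\tag{3.1}$$
$$\sigma_1(S_Gf)\lesssim n^p\Big(1+\sum_{d=-J}^{J}\max_{k-j=d}|G_{jk}|\Big)\sigma_1(f).\tag{3.2}$$

*Proof.* A rank one matrix $(\xi_j\eta_k)$ contributes the single tensor product $(T\sum_j\xi_jP_j)\otimes(T'\sum_k\eta_kQ_k)$. This gives the length.

The projections $P_j\otimes Q_k$ are mutually orthogonal, so (3.1) follows from Lemmas 2.2(a) and 3.1. For fixed $d$, the functions $(P_j\otimes Q_{j+d})f$ have mutually orthogonal column spaces and mutually orthogonal row spaces. Each has largest singular value at most $\sigma_1(f)$. Summing over $d$ gives (3.2).

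Now let $f\in\Pi_n$. Then $(I\otimes Q_k)f\in W_{M_k}\otimes Y$. Hence $(P_j\otimes Q_k)f=0$ for $j<k$, and the terms with $j\ge k$ sum to $(I\otimes Q_k)f$. Also,
$$2^{p(k-j)}(T\otimes T')(P_j\otimes Q_k)=(s^{-p}\otimes F)(P_j\otimes Q_k).$$
Since $F$ annihilates the frequencies $|m|<M_0$, it follows that
$$S_Gf-\mathcal Lf=(T\otimes T')\sum_{k\le j}\big(G_{jk}-2^{p(k-j)}\big)(P_j\otimes Q_k)f.$$
The norm of this function is $O(n^p\operatorname{err}(G)\|f\|)$. ∎

### 3.2. From a scheme to a matrix

An arbitrary scheme need not respect the projections above. We extract a matrix from it by testing against functions that separate the two terms of (2.1).

For a positive multiple $m$ of $8$, put $w^{(m)}=e^{\mathrm im\lambda}+e^{\mathrm im\lambda/2}$. There is a vector $y^{(m)}$ in the span of $Bw^{(m)}$ and $Fw^{(m)}$ such that
$$\langle Bw^{(m)},y^{(m)}\rangle=0,\qquad\langle Fw^{(m)},y^{(m)}\rangle=m^p,\qquad\|y^{(m)}\|\le2.\tag{3.3}$$
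For $p=1$, the two spanning vectors are orthogonal and $\|Fw^{(m)}\|^2=5m^2/8$, so a multiple of $Fw^{(m)}$ works. For $p=2$, take $y^{(m)}=\frac43(e^{\mathrm im\lambda/2}-e^{\mathrm im\lambda})$.

**Proposition 3.3.** *There is an absolute constant $\delta_0>0$ with the following property. Let $S$ have length $R$ and accuracy $\delta\le\delta_0$, and put $J'=\lfloor\log_2(n/16)\rfloor$. Then $\kappa(S)\gtrsim1$, and there is a matrix $G=(G_{jk})_{0\le j,k\le J'}$ with*
$$\operatorname{rank}G\le R-1,\qquad\operatorname{err}(G)\lesssim\delta,\qquad\|G\|_{\max}\lesssim\kappa(S).$$

*Proof.* For $0\le j\le J'$, let $m_j=8\cdot2^j\le n/2$ and choose a unit vector $u_j\in U_{m_j}$. By Lemma 2.2(b), some multiple $x_j$ of $u_j/s^p$ satisfies
$$\langle u_j/s^p,x_j\rangle=(n/m_j)^p,\qquad\|x_j\|\le7^p.$$
Put $w_j=w^{(m_j)}$ and $y_j=y^{(m_j)}$.

We add one more index, written $*$, to detect the term $A\otimes B$. Let $w_*=1$ and $y_*=Bw_*/\|Bw_*\|^2$, and note that $Fw_*=0$. With $m=m_{J'}$, let $u_*=\varphi_n^m$ and $\psi=\varphi_{n+2-p}^{m-p}$. The function $u_*/s^p$ is a combination of the $\varphi_\ell^{m-p}$ with $\ell\le n-p$, so it is orthogonal to $\psi$. Comparing leading coefficients in (2.3) gives
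$$\langle Au_*,\psi\rangle=n\frac{\chi_{n,m}}{\chi_{n+1,m-1}}=n\sqrt{\frac{(n-m+1)(n-m+2)}{(2n+1)(2n+3)}}\qquad(p=1),$$
$$\langle Au_*,\psi\rangle=n(n+1)\frac{\chi_{n,m}}{\chi_{n,m-2}}=n(n+1)\sqrt{\frac{(n-m+1)(n-m+2)}{(n+m-1)(n+m)}}\qquad(p=2).$$
The last square root also appears among the connection coefficients in [16, Thm. 2.4]. Both quantities are at least $n^p/4$. Thus a multiple $x_*$ of $\psi$ satisfies
$$\langle Au_*,x_*\rangle=n^p,\qquad\langle u_*/s^p,x_*\rangle=0,\qquad\|x_*\|\le4.$$

For $j,k\in\{0,\dots,J',*\}$, define
$$H_{jk}=n^{-p}\langle S(u_j\otimes w_k),x_j\otimes y_k\rangle=n^{-p}\sum_{i=1}^R\langle A_iu_j,x_j\rangle\langle B_iw_k,y_k\rangle.$$
This matrix has rank at most $R$. Each $u_j$ is even and vanishes at the poles, and each $w_k$ has even frequencies. Hence $u_j\otimes w_k\in\mathcal D_n$, and $\|H\|_{\max}\lesssim\kappa(S)$.

If $k\le j$, or if either index is $*$, then $u_j\otimes w_k\in\Pi_n$. In these entries we may replace $S$ by $\mathcal L$ with an error $O(\delta)$. By (2.1) and (3.3), for numerical indices $j$ and $k$,
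$$H_{jk}=2^{p(k-j)}+O(\delta)\ \ (k\le j),\qquad H_{*k}=O(\delta),\qquad H_{j*}=O(1),\qquad H_{**}=1+O(\delta).$$
For small $\delta_0$ we have $|H_{**}|\ge1/2$, so $\kappa(S)\gtrsim1$. The Schur complement $G_{jk}=H_{jk}-H_{j*}H_{*k}/H_{**}$ has the three required properties. ∎

## 4. The most stable schemes of a given length

### 4.1. Exact schemes

Partition $\{0,\dots,J\}$ into consecutive blocks of length at most $h$. The associated *staircase matrix* has $G_{jk}=0$ when $k$ lies in a later block than $j$, and $G_{jk}=2^{p(k-j)}$ otherwise. Its columns within any one block are proportional, and
$$\operatorname{err}(G)=0,\qquad\|G\|_{\max}\le\sum_d\max_{k-j=d}|G_{jk}|\le2\cdot2^{p(h-1)}.\tag{4.1}$$
The resulting schemes are optimal up to an absolute factor.

**Theorem 4.1.** *For all $n\ge16$ and $R\ge2$,*
$$\kappa(n,R,0)\asymp n^{p/(R-1)}.$$

*Proof.* For the upper bound, use at most $R-1$ blocks of length at most $h=\lceil(J+1)/(R-1)\rceil$. Then $h-1\le J/(R-1)$, and the bound follows from (3.1) and (4.1).

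For the lower bound, let $S$ be exact and take $G$ from Proposition 3.3. Put $h=\lfloor J'/(R-1)\rfloor$, so that $2^h\ge n^{1/(R-1)}/64$. If $h\le2$, the estimate $\kappa(S)\gtrsim1$ suffices. Otherwise let $\tau=2^{ph}/4\ge2$ and consider
$$\widehat G_{ab}=\tau^{a-b}G_{ah,bh},\qquad0\le a,b\le R-1.$$
Its diagonal entries are $1$, and its entries below the diagonal are $4^{b-a}$. Its rank is at most $R-1$, so it cannot be strictly diagonally dominant. Therefore
$$1\le\sum_{i\ge1}4^{-i}+\|G\|_{\max}\sum_{i\ge1}\tau^{-i}\le\frac13+\frac{2\|G\|_{\max}}\tau.$$
It follows that $\kappa(S)\gtrsim\tau\gtrsim n^{p/(R-1)}$. ∎

Applied with enough Fourier modes to represent $\mathcal T_n$, the differentiation algorithm of [17, Sec. 4] is an exact scheme of length two. For $f\in\mathcal D_n$, every coefficient $f_m$ with $m\ne0$ lies in $W_1$, so the division by $s$ is exact. Lemma 2.2(a) then bounds the norm on $\mathcal D_n$ by $O(n^2)$. By Theorem 4.1, no choice of one-dimensional factors improves this order, while a third term lowers it to $n^{3/2}$.

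The theorem also restricts explicit time-stepping. Let $S$ be an exact scheme of length $R$ for the Laplacian. If the forward Euler step satisfies $\|f+\Delta t\,Sf\|\le2\|f\|$ on $\mathcal D_n$, then $\Delta t\lesssim n^{-2-2/(R-1)}$.

### 4.2. Inexact schemes

The scaling in the last proof magnifies errors below the diagonal, so inexact schemes need another argument. We use the maximal volume principle [7] and a determinant update familiar from the computation of enclosing ellipsoids [10].

**Lemma 4.2.** *Let $0<\eta\le1$, and let $Z$ be an $N\times N$ matrix of rank at most $d$. Suppose that $|Z_{aa}|\ge1$ for all $a$ and $|Z_{ab}|\le\eta$ for $b<a$. Then*
$$\|Z\|_{\max}\ge\eta\,d^{-1/2}(ed\eta^2)^{-N/(2d)}.$$

*Proof.* Put $\Omega=\|Z\|_{\max}\ge1$. Among the square submatrices of order $\operatorname{rank}Z$, choose one with determinant of largest modulus. By Cramer's rule, every row of $Z$ is a combination of the chosen rows with coefficients of modulus at most $1$. After padding with zeros, we have $Z_{ab}=\xi_a^*\phi_b$ with $\xi_a,\phi_b\in\mathbb C^d$, $\|\xi_a\|_\infty\le1$, and $\|\phi_b\|_\infty\le\Omega$. Define
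$$\Sigma_0=\frac{\eta^2}dI,\qquad\Sigma_a=\frac{d\,\Sigma_{a-1}+\phi_a\phi_a^*}{d+1}\qquad(1\le a\le N).$$

The matrix $\Sigma_{a-1}$ is a convex combination of $\Sigma_0$ and the $\phi_b\phi_b^*$ with $b<a$. Hence $\xi_a^*\Sigma_{a-1}\xi_a\le\eta^2$. Since $|\xi_a^*\phi_a|\ge1$, the Cauchy–Schwarz inequality gives $\phi_a^*\Sigma_{a-1}^{-1}\phi_a\ge\eta^{-2}$. Thus
$$\frac{\det\Sigma_a}{\det\Sigma_{a-1}}=\Big(\frac d{d+1}\Big)^d\Big(1+\frac{\phi_a^*\Sigma_{a-1}^{-1}\phi_a}d\Big)\ge\frac1{ed\eta^2}.$$
The diagonal entries of $\Sigma_N$ are at most $\Omega^2$. Hadamard's inequality now gives
$$\Omega^{2d}\ge\det\Sigma_N\ge(\eta^2/d)^d(ed\eta^2)^{-N}.\qquad∎$$

The lemma is useful only when $d\eta^2$ is small. For larger ranks we take entrywise powers, as Alon [2] does for perturbed identity matrices. The construction in that range uses random Fourier features [15], multiplied by a slowly varying exponential.

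**Theorem 4.3.**

(a) *If $R\ge2$ is fixed and $\delta_n\to0$, then $\kappa(n,R,\delta_n)=n^{p/(R-1)+o(1)}$.*

(b) *There are absolute constants $c,C,\delta_1>0$ such that, for $n\ge16$, $0<\delta\le\delta_1$, and $R\ge C\delta^{-2}\log(1/\delta)$,*
$$\delta^2n^{\gamma_-}\lesssim\kappa(n,R,\delta)\lesssim n^{\gamma_+},\qquad\gamma_-=e^{-C\delta^2R\log(1/\delta)},\qquad\gamma_+=e^{-c\delta^2R}.$$

*Proof.* Let $S$ have length $R$ and sufficiently small accuracy $\delta>0$. Take $G$ from Proposition 3.3 and put $h=\lceil p^{-1}\log_2(1/\delta)\rceil$. Let $Z$ be twice the submatrix of $G$ whose row and column indices are multiples of $h$. Its size $N$ and its entries satisfy
$$N\ge h^{-1}\log_2(n/16),\qquad\|Z\|_{\max}\lesssim\kappa(S).$$
Lemma 4.2 applies to $Z$ with $\eta=C_1\delta$, for an absolute constant $C_1\ge1$.

*Part (a).* Take $d=R-1$ and fix $\delta$ so small that $ed\eta^2<1$. The lemma gives
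$$\liminf_{n\to\infty}\frac{\log\kappa(n,R,\delta)}{\log n}\ge\frac{\log_2(1/(ed\eta^2))}{2dh}.$$
The right side tends to $p/(R-1)$ as $\delta\to0$. Since $\kappa(n,R,\delta)$ is nonincreasing in $\delta$, this and Theorem 4.1 prove (a).

*Part (b), lower bound.* We may assume that $\eta^2\le e^{-5}$. Let $\mu=\lceil e^5\eta^2R\rceil$. By counting monomials, the entrywise $\mu$th power of $Z$ has rank at most
$$d=\binom{R+\mu}{\mu}\le\big(e(1+R/\mu)\big)^\mu\le(e^{-3}\eta^{-2})^\mu.$$
Apply Lemma 4.2 to this power, with $\eta^\mu$ in place of $\eta$. Since $ed\eta^{2\mu}\le e^{-2\mu}$ and $d^{-1/2}\ge\eta^\mu$, we obtain $\|Z\|_{\max}\ge\eta^2e^{N/d}$. Also $h\le1/\delta$, so
$$N/d\ge\delta^{2\mu+1}\log(n/16).$$
In the stated range of $R$ we have $2\mu+1\lesssim\delta^2R$, and the lower bound follows.

*Part (b), upper bound.* Let $\epsilon$ be a small absolute multiple of $\delta$, chosen so that $\operatorname{err}(G)\le\epsilon$ gives accuracy $\delta$ in Proposition 3.2. Set
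$$d=R-1,\qquad\gamma=e^{-d\epsilon^2/8},\qquad L=\lceil\gamma^{-1}\log_2(2/\epsilon)\rceil,\qquad\rho=2^{\gamma-p}<1.$$
Draw $\omega_1,\dots,\omega_d$ independently from the Poisson kernel with parameter $\rho$. For each integer $x$, the average $\Psi(x)=d^{-1}\sum_{a}e^{\mathrm i\omega_ax}$ has mean $\rho^{|x|}$. Hoeffding's inequality, applied to the real and imaginary parts, gives
$$\mathbb P\big(|\Psi(x)-\rho^{|x|}|>\epsilon\big)\le4e^{-d\epsilon^2/4}=4\gamma^2.$$
If $C$ is large enough, then $4L\gamma^2<1$. We can therefore fix the $\omega_a$ so that $|\Psi(x)-\rho^x|\le\epsilon$ for $0\le x<L$.

Define $G_{jk}=2^{-\gamma(j-k)}\Psi(j-k)$. This matrix has rank at most $d$, and $\|G\|_{\max}\le2^{\gamma J}\le n^\gamma$. For $x=j-k\ge0$,
$$|G_{jk}-2^{-px}|=2^{-\gamma x}|\Psi(x)-\rho^x|.$$
This is at most $\epsilon$ when $x<L$, and at most $2\cdot2^{-\gamma L}\le\epsilon$ otherwise. Proposition 3.2 completes the proof. ∎

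Fix a sufficiently large bound $\kappa_0$ on the amplification and let $n\to\infty$. By Theorem 4.1, the shortest exact scheme that meets the bound has length of order $\log n$. By Theorem 4.3(b), for each fixed $0<\delta\le\delta_1$, the shortest scheme of accuracy $\delta$ has length of order $\log\log n$. The constants in these two statements may depend on $\kappa_0$ and $\delta$. In particular, no scheme of bounded length meets the bound, even at a fixed small accuracy.

## 5. A Bernstein inequality for singular values

One might hope to avoid the loss by adapting the algorithm to its input, for example by recompressing the derivative. Whatever the algorithm, an output of rank $r$ has error at least $\sigma_{r+1}(\mathcal Lf)$. We therefore compare this number with $\sigma_{K+1}(f)$.

On the flat torus, the Laplacian on $\mathcal T_n\otimes\mathcal T_n$ is a sum of two tensor products of norm $n^2$, so
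$$\sigma_{2K+1}(\Delta f)\le2n^2\sigma_{K+1}(f).$$
On the sphere the corresponding constant turns out to have order $n^4$, even though $f$ is exactly band-limited. The examples rely on an elementary limit.

**Lemma 5.1.** *Let $Z_t$ and $D_t$ be matrices of a fixed size, with $D_t\to D$ as $t\to\infty$. Suppose that $Z_t$ has rank $d$ and $\sigma_d(Z_t)\to\infty$. Suppose also that the orthogonal projections onto $\ker Z_t^*$ and $\ker Z_t$ converge to $P$ and $Q$. Then $\sigma_{d+j}(Z_t-D_t)\to\sigma_j(PDQ)$ for $j\ge1$.*

*Proof.* In bases of singular vectors of $Z_t$,
$$Z_t-D_t=\begin{bmatrix}\Sigma-D_{11}&-D_{12}\\-D_{21}&-D_{22}\end{bmatrix},\qquad(\Sigma-D_{11})^{-1}\to0.$$
Block elimination multiplies this matrix on each side by $I+o(1)$ and leaves $\operatorname{diag}(\Sigma-D_{11},-D_{22}+o(1))$. The singular values of the first block tend to infinity, and those of the second tend to those of $PDQ$. ∎

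**Theorem 5.2.** *Let $K\ge1$ and $2K\le r\le n/64$. Define*
$$\nu_i=r+1-(i+1)K,\qquad q=\min_i\,(n/\nu_i)^{1/i},$$
*where the minimum is over integers $i\ge1$ with $\nu_i\ge1$. The least constant $\Gamma$ such that*
$$\sigma_{r+1}(\mathcal Lf)\le\Gamma\,\sigma_{K+1}(f)\qquad\text{for all }f\in\Pi_n$$
*satisfies $\Gamma\asymp(nq)^p$.*

*Proof.* *Upper bound.* Let $i$ attain the minimum. Choose the largest $a\ge0$ with $2(M_a-p)\le\nu_i-1$. Then $\nu_i/4\le M_a\le n$. Form the staircase matrix $G$ whose blocks are the singletons $\{0\},\dots,\{a-1\}$, followed by at most $i$ blocks of length at most $h=\lceil(J+1-a)/i\rceil$. We have
$$2^{h-1}\le(n/M_a)^{1/i}\le4q.$$

Let $g$ be the singular value decomposition of $f$ truncated to rank $K$. In $S_Gg$, the term $A\otimes B$ contributes rank at most $K$, as does each of the last blocks. The initial singletons involve only $2(M_a-p)$ frequencies, so together they contribute rank at most $\nu_i-1$. Thus $\operatorname{rank}S_Gg\le r$. Since $S_Gf=\mathcal Lf$, (3.2) and (4.1) give
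$$\sigma_{r+1}(\mathcal Lf)\le\sigma_1(S_G(f-g))\lesssim(nq)^p\sigma_{K+1}(f).$$

*Lower bound, step 1: the frequencies.* Put $N=r+1-2K$. For $1\le a\le N+K$, define
$$i(a)=\Big\lfloor\frac{N+K-a}K\Big\rfloor,\qquad m_a=16a-8+16\Big\lfloor\frac{nq^{-i(a)}}{64}\Big\rfloor.$$
If $i(a)\ge1$, then $a\le\nu_{i(a)}\le nq^{-i(a)}$. If $i(a)=0$, then $a\le r\le n$. Hence $m_a\asymp nq^{-i(a)}$ in both cases, and
$$m_{a+K}\gtrsim q\,m_a\qquad(1\le a\le N).\tag{5.1}$$

The $m_a$ increase strictly, are at most $n/2$, and are congruent to $8$ modulo $16$. The numbers $m_a$ and $m_a/2$ are therefore distinct multiples of $4$. Write $w_a=w^{(m_a)}$ and $y_a=y^{(m_a)}$. The $w_a$ are mutually orthogonal, and so are the two-dimensional spaces $Y_a=\operatorname{span}\{Bw_a,Fw_a\}$.

*Step 2: the functions of $\theta$.* For $a=1,\dots,N$ in turn, choose a unit vector $u_a\in U_{m_a}$ such that $u_a\perp u_b$ and $u_a/s^p\perp u_b/s^p$ for all $b<a$. This is possible because there are $2(a-1)<m_a$ linear conditions. Set
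$$\mathcal X=\operatorname{span}\{u_a/s^p:1\le a\le N\},\qquad\mathcal Y=\operatorname{span}\{y_{a+K}:1\le a\le N\}.$$

The functions $u\in V_{m_{N+K}}$ for which $Au$ and $u/s^p$ are both orthogonal to $\mathcal X$ form a space of dimension at least $n/2-2N\ge3K$. It contains trigonometric polynomials of at least $3K$ different degrees. Choose $u_{N+1},\dots,u_{N+K}$ in this space with degrees that differ pairwise by at least $3$.

If such a $u$ has degree $\ell$, then $Au$ has degree $\ell+2-p$ and $u/s^p$ has degree $\ell-p$. Consequently the $2K$ functions
$$Au_a,\quad u_a/s^p\qquad(N<a\le N+K)\tag{5.2}$$
are linearly independent, and they are orthogonal to $\mathcal X$. Note that $u_a\in V_{m_a}$ for every $a$.

*Step 3: the example.* For $t>1$, define
$$g_t=\sum_{\substack{1\le a,b\le N+K\\a\equiv b\ (\mathrm{mod}\ K)}}t^{K+a-b}\,u_a\otimes w_b,$$
and let $f_t$ be the sum of the terms with $a\ge b$. Then $f_t\in\Pi_n$. Each residue class contributes a rank one function to $g_t$, so $\operatorname{rank}g_t\le K$. As $t\to\infty$,
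$$g_t-f_t\longrightarrow E=\sum_{a=1}^Nu_a\otimes w_{a+K}.$$
Since $\sigma_1(E)=\sqrt2$, we have
$$\limsup_{t\to\infty}\sigma_{K+1}(f_t)\le\sqrt2.\tag{5.3}$$

*Step 4: its derivative.* Every $u_a$ is divisible by $s^p$, so (2.1) also defines $\mathcal Lg_t$ and $\mathcal LE$ as trigonometric polynomials. For $1\le k\le K$, let $a_k$ be the largest index congruent to $k$ modulo $K$. These indices are $N+1,\dots,N+K$ in some order. We can write
$$\mathcal Lg_t=\sum_{k=1}^Kt^{K+a_k-k}\big(Ac_k\otimes Bz_k+(c_k/s^p)\otimes Fz_k\big),$$
where $c_k\to u_{a_k}$ and $z_k\to w_k$ as $t\to\infty$.

For large $t$ this function has rank $2K$, and its nonzero singular values tend to infinity. Its column space tends to the span of (5.2), which is orthogonal to $\mathcal X$. Its row space tends to $Y_1\oplus\cdots\oplus Y_K$, which is orthogonal to $\mathcal Y$. Apply Lemma 5.1 to $\mathcal Lf_t=\mathcal Lg_t-\mathcal L(g_t-f_t)$. Since $2K+N=r+1$, and projections cannot increase singular values,
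$$\liminf_{t\to\infty}\sigma_{r+1}(\mathcal Lf_t)\ge\sigma_N\big((P_{\mathcal X}\otimes P_{\mathcal Y})\mathcal LE\big),$$
where $P_{\mathcal X}$ and $P_{\mathcal Y}$ are the orthogonal projections onto $\mathcal X$ and $\mathcal Y$.

By (3.3) and the orthogonality of the $Y_a$,
$$(P_{\mathcal X}\otimes P_{\mathcal Y})\mathcal LE=\sum_{a=1}^N\frac{m_{a+K}^p}{\|y_{a+K}\|^2}\,(u_a/s^p)\otimes y_{a+K}.$$
Both families of factors are orthogonal. By Lemma 2.2(b) and (5.1), each of the $N$ singular values is at least
$$\frac12\min_{1\le a\le N}\Big(\frac{n\,m_{a+K}}{7m_a}\Big)^p\gtrsim(nq)^p.$$
Together with (5.3), this proves the lower bound. ∎

Three cases show the meaning of the formula, always within the range $r\le n/64$:

| Output rank $r$ | Order of $\Gamma$ |
|---|---|
| $2K$ | $n^{2p}$ |
| $2K+j$, with $0\le j<K$ | $n^{2p}/(j+1)^p$ |
| $(R+1)K-1$, with $R\ge2$ | $n^p(n/K)^{p/(R-1)}$ |

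For the last row, put $q_0=(n/K)^{1/(R-1)}$. If $q_0\ge2$, then $q_0^{R-1-i}\ge R-i$ for $1\le i\le R-1$, so $q=q_0$. Otherwise $1\le q\le q_0<2$. In particular, recovering the flat order $n^p$ requires the rank to grow by a factor of order $\log(n/K)$.

The extremal functions are obtained in a limit where $\sigma_{K+1}(f)/\sigma_1(f)\to0$. The theorem gives the best constant over all compression tolerances, and we do not claim that it is sharp at each fixed tolerance.

## Conclusions

For tangential $x$- and $y$-derivatives and for the Laplacian, the best exact scheme with $R$ tensor product terms exceeds the Bernstein bound by a factor of order $n^{p/(R-1)}$. The first-derivative formula of [17] attains this order at $R=2$, and staircase schemes attain it for every $R$. Bounded amplification takes order $\log n$ terms for exact schemes and order $\log\log n$ terms at a fixed small accuracy. Theorem 5.2 gives the corresponding limit for nonlinear algorithms.

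We have counted tensor product terms and ranks, and have not estimated the cost of applying the one-dimensional factors. A factor $\log(1/\delta)$ separates the logarithms of the two exponents in Theorem 4.3(b). Operators of higher order and the maximum norm are not treated.
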